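# A Short Pathwise Proof of the Neural-Rendezvous Delivery Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Neural-Rendezvous, by Tsukamoto et al., bounds the expected delivery error of a spacecraft under min-norm feedback. It assumes a mean bound on the navigation error and a local Lipschitz bound on the feedback. We prove it by integrating two scalar inequalities along each sample path, with no infinitesimal operator, Dynkin formula, or supermartingale. For real-analytic dynamics with a skew-symmetric Coriolis matrix, which include the original model, the local Lipschitz assumption turns out to be global. The exit analysis is then unnecessary, and two terms disappear from the failure probability. The same observation shows that the assumption is restrictive: the min-norm law violates it under exact inverse-square gravity. We therefore also prove the error bound without analyticity, for any feedback satisfying the same decrease and local Lipschitz conditions. That case carries an exit term different from the original one, and an example shows that a change is necessary.

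## Nomenclature

| Symbol | Meaning |
|---|---|
| $m(t),\ m_f$ | spacecraft mass and its final value |
| $o$ | orbital elements of the target |
| $x=(p,\dot p)$ | position and velocity relative to the target |
| $z=(x,o),\ \hat z,\ z_d$ | true, estimated, and desired joint state |
| $q,\ s$ | position error and composite error |
| $t_s,\ t_f,\ T$ | activation time, encounter time, and $t_f-t_s$ |
| $\eta$ | norm of the navigation error $\hat z-z$ |
| $\rho$ | desired terminal position |

## I. Introduction

A spacecraft approaching an interstellar object (ISO) has to steer using uncertain state estimates. Neural-Rendezvous [1] does so by adding min-norm feedback to a learned guidance policy. Theorem 1 of [1] bounds the expected miss distance of this scheme outside an event of controlled probability.

The original proof computes a weak infinitesimal operator and applies Dynkin's formula twice. Since the feedback is assumed Lipschitz only in a tube, it must also control exits from that tube. For this it constructs an auxiliary supermartingale, following Kushner [2], and invokes Dynkin's formula again together with Ville's inequality.

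### Outline of the Proof

Two observations replace this machinery. First, noise reaches the spacecraft only through the argument of the controller, so each sample path solves an ordinary differential equation. We integrate first and take the expectation afterwards. Second, for analytic dynamics, continuity of the min-norm law near the desired state forces it to be homogeneous in the tracking error. Rescaling then extends its Lipschitz bound beyond the tube, and leaving the tube does no harm.

### Contribution

Under the navigation and Lipschitz assumptions of [1], we prove the following.

- Theorem 1(a) treats the controller of [1] and analytic dynamics such as its orbital model. It contains Theorem 1 of [1], lowers the failure probability, and drops the hypothesis that the expected error is smooth in time.
- Theorem 1(b) gives the same error bound without analyticity, for any feedback obeying the same decrease condition. Its exit term comes from Markov's inequality.

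Part (b) matters because the hypotheses of the original theorem cannot be met by the min-norm law under exact inverse-square gravity (Sec. IV.C). We claim no bound for that combination. Part (b) also does not reproduce the exit term printed in [1]. The Appendix shows that the theorem with that term is false for general smooth dynamics.

### Remarks on Related Work

The only earlier proof we know of is the one in [1]. We retain its cascade of errors, which is built on the composite variable of Slotine and Li [3]. For part (b), we also borrow the function $U$ below from its appendix. The authors of [1] note that a globally Lipschitz feedback would avoid the exit analysis. What we add is that their local hypothesis already implies the global one.

Pathwise Lyapunov estimates for randomly forced equations are classical [4], and Wu, Karimi, and Shi [5] study tracking for Lagrangian systems in that framework. Min-norm laws are known to be possibly discontinuous where the input drops out of their constraint; see Alyaseen, Atanasov, and Cortés [6].

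### Notation

Norms are Euclidean, $[y]_+=\max\{y,0\}$, and $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$. A subscript $s$ marks a value at time $t_s$. We write $Z_1=(z(t_1),\hat z(t_1))$, and similarly $Z_0$ and $Z_s$ at times $0$ and $t_s$. Expectation given $Z_1$ is denoted by $\mathbb E_{Z_1}$.

## II. The ISO Encounter Problem

The relative motion is
$$
\ddot p=a(z,t)+\frac{u}{m(t)},\qquad a(z,t)=-\frac{C(o)\dot p+G(p,o)}{m(t)}. \tag{1}
$$
As in [1], the mass is treated as a known function of time. It is positive, absolutely continuous, and nonincreasing.

The coefficients are defined on a connected open set of pairs $(p,o)$ containing the true, estimated, and desired values. In the orbital model [7, 8] used in [1], $C$ is skew-symmetric. Both $C$ and $G$ are real analytic there, being composed of rational functions, trigonometric functions, and powers of nonzero distances.

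The guidance policy supplies a fixed solution $z_d=(x_d,o_d)$ of (1), with input $u_d(t)$ and $p_d(t_f)=\rho$. Nothing else about the neural network is needed. The applied input is
$$
u=u_d(t)+k(\hat z(t),t).
$$
We consider any closed-loop solution on $[t_s,t_f]$, meaning that $x$ is absolutely continuous, (1) holds almost everywhere, and $(z,\hat z)$ is a measurable process.

## III. Tracking Control

### A. Pointwise Min-Norm Control

Fix $\alpha>0$ and a symmetric positive definite matrix $\Lambda$ with smallest eigenvalue $\lambda$. Define
$$
q=p-p_d,\qquad s=\dot q+\Lambda q,\qquad w(z,t)=a(z,t)-a(z_d,t)+\Lambda\dot q .
$$
Subtracting the desired dynamics from (1) gives
$$
\dot q=-\Lambda q+s,\qquad \dot s=w(z,t)+\frac{k(\hat z,t)}{m}. \tag{2}
$$
In this notation, the feedback of [1] is
$$
k_{\rm mn}(z,t)=-m\,[s^\top(w+\alpha s)]_+\,\frac{s}{\|s\|^2}, \tag{3}
$$
with $k_{\rm mn}=0$ when $s=0$.

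**Lemma 1.** *The feedback $k=k_{\rm mn}$ satisfies the decrease condition*
$$
s^\top\Big(w(z,t)+\frac{k(z,t)}{m}\Big)\le-\alpha\|s\|^2 . \tag{4}
$$

*Proof.* With $y=s^\top(w+\alpha s)$, the left side equals $y-[y]_+-\alpha\|s\|^2$. ∎

### B. Assumptions for Robustness and Stability

Let $\mathcal C_{\rm sc}(r)$ and $\mathcal C_{\rm iso}(r)$ be the unions, over $t\in[t_s,t_f]$, of the open balls of radius $r$ about $x_d(t)$ and $o_d(t)$, respectively.

The estimate $\hat z_s$ is given data. Thus $\mathbb P$ and $\mathbb E$ are conditioned on it, including in Assumption 1, which is how that assumption is used in [1]. Remark 1 covers other readings.

**Assumption 1.** The event $\mathcal E$ on which the navigation scheme remains valid has probability at least $1-\varepsilon_{\rm est}$. For $t_1\in\{0,t_s\}$ and $t\in[t_1,t_f]$,
$$
\mathbb E_{Z_1}[\eta(t)\mathbf 1_{\mathcal E}]\le\varsigma^t(Z_1,t_1). \tag{5}
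$$
Put $c_e=k_e\,\mathbb E[\varsigma^{t_s}(Z_0,0)]>0$ for a chosen $k_e>0$. Given $\eta(t_s)<c_e$, the probability that $\eta<c_e$ throughout $[t_s,t_f]$ is at least $1-\varepsilon_{\rm err}$.

**Assumption 2.** There are $r_{\rm sc},r_{\rm iso}\ge2c_e$ such that $k(\cdot,t)$ is $L_k$-Lipschitz on $\mathcal C_{\rm sc}(r_{\rm sc})\times\mathcal C_{\rm iso}(r_{\rm iso})$ for every $t\in[t_s,t_f]$. An ISO orbit that lies in $\mathcal C_{\rm iso}(r_{\rm iso}-c_e)$ at $t_s$ stays there until $t_f$.

## IV. The Delivery Error Bound

### A. Robustness and Stability Guarantee

The bound is expressed through the kernel
$$
K(t)=\int_0^te^{-\lambda(t-\tau)}e^{-\alpha\tau}\,d\tau=
\begin{cases}\dfrac{e^{-\lambda t}-e^{-\alpha t}}{\alpha-\lambda},&\alpha\ne\lambda,\\[2mm] te^{-\lambda t},&\alpha=\lambda.\end{cases}
$$
With $\mathcal D=\{z_s:\|z_s-\hat z_s\|\le c_e\}$, set
$$
B=\sup_{z_s\in\mathcal D}\Big\{e^{-\lambda T}\|q_s\|+K(T)\|s_s\|+\frac{L_k}{m_f}\int_{t_s}^{t_f}K(t_f-\tau)\,\varsigma^\tau(Z_s,t_s)\,d\tau\Big\}. \tag{6}
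$$

The following quantities from [1] are needed only in part (b). For $0<\delta_p<\alpha\sqrt{m_f}$, let
$$
U(x,t)=\sqrt{m(t)}\,\|s\|+\delta_p\|q\|,\qquad H=\frac{L_k}{\sqrt{m_f}}\int_{t_s}^{t_f}\varsigma^\tau(Z_s,t_s)\,d\tau .
$$
Let $\bar v>0$ be any level such that $U(x,t)<\bar v$ implies $x\in\mathcal C_{\rm sc}(r_{\rm sc}-c_e)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\hat x_s\in\mathcal C_{\rm sc}(r_{\rm sc}-2c_e)$ and $\hat o_s\in\mathcal C_{\rm iso}(r_{\rm iso}-2c_e)$. In each of the following cases there is an event $\mathcal A$ such that*
$$
\mathbb P[\mathcal A]\ge1-\varepsilon,\qquad \mathbb E\big[\|p(t_f)-\rho\|\,\mathbf 1_{\mathcal A}\big]\le B. \tag{7}
$$

*(a) The setting of [1]: $k=k_{\rm mn}$, $C$ is skew-symmetric, and $C,G$ are real analytic. Here*
$$
\varepsilon=\varepsilon_{\rm est}+\frac1{k_e}.
$$

*(b) General $C$ and $G$, and any $k$ satisfying (4). Here*
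$$
\varepsilon=\varepsilon_{\rm est}+\frac1{k_e}+\varepsilon_{\rm err}+\sup_{z_s\in\mathcal D}\frac{H}{\bar v-U_s},
$$
*where the quotient is read as $+\infty$ if $U_s\ge\bar v$.*

*Proof.* The argument turns on the inequality
$$
\|k(\hat z(t),t)-k(z(t),t)\|\le L_k\,\eta(t). \tag{8}
$$
Steps 1 and 2 derive the error bound from (8). Step 3 verifies (8) and completes (a). Step 4 takes the place of Step 3 for (b).

**Step 1: Integrate along one path.** By (2) and (4), at almost every time at which (8) holds,
$$
\frac{d}{dt}\|s\|\le-\alpha\|s\|+\frac{L_k}{m}\,\eta,\qquad
\frac{d}{dt}\|q\|\le-\lambda\|q\|+\|s\|. \tag{9}
$$
Where the norms are nonzero, this follows by taking inner products with $s/\|s\|$ and $q/\|q\|$. Where a norm vanishes and is differentiable, it has a minimum, so its derivative is zero and the inequality still holds.

Suppose (8) holds on all of $[t_s,t_f]$. Both norms are absolutely continuous. Integrating the first inequality with $m\ge m_f$, inserting the result in the second, and integrating again gives
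$$
\|q(t_f)\|\le e^{-\lambda T}\|q_s\|+K(T)\|s_s\|+\frac{L_k}{m_f}\int_{t_s}^{t_f}K(t_f-\tau)\,\eta(\tau)\,d\tau. \tag{10}
$$

**Step 2: Take the expectation.** Let $\mathcal N=\mathcal E\cap\{\eta(t_s)<c_e\}$. By (5) with $t_1=0$, we have $\mathbb E[\eta(t_s)\mathbf 1_{\mathcal E}]\le c_e/k_e$. Markov's inequality therefore yields
$$
\mathbb P[\mathcal N]\ge1-\varepsilon_{\rm est}-1/k_e. \tag{11}
$$

Let $\mathcal A\subseteq\mathcal N$ be any event on which (8) holds throughout $[t_s,t_f]$. Multiply (10) by $\mathbf 1_{\mathcal A}$ and condition on $Z_s$. Since $\mathcal A\subseteq\mathcal E$ and $z_s\in\mathcal D$ on $\mathcal A$, Tonelli's theorem and (5) give
$$
\mathbb E_{Z_s}\big[\|q(t_f)\|\mathbf 1_{\mathcal A}\big]\le B. \tag{12}
$$
As $q(t_f)=p(t_f)-\rho$, averaging proves the expectation bound in (7).

**Step 3: In case (a), the Lipschitz bound is global.** Fix $t$ and use $(q,s,o)$ as coordinates. Substituting $\dot q=s-\Lambda q$ gives $w=b(q,o)+(\Lambda-C/m)s$, where
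$$
b(q,o)=-\frac{C(o)(\dot p_d-\Lambda q)+G(p_d+q,o)}{m}-a(z_d,t)-\Lambda^2q \tag{13}
$$
is analytic. By skew-symmetry of $C$,
$$
s^\top(w+\alpha s)=s^\top b+s^\top(\Lambda+\alpha I)s.
$$

Suppose $b(q,o)\ne0$, and take $s=\theta b(q,o)$ with $\theta\downarrow0$. Then (3) gives $k\to-mb(q,o)\ne0$, whereas $k=0$ at $s=0$. Assumption 2 excludes such a jump near $z_d(t)$. Hence $b$ vanishes on a nonempty open set, and by analyticity it vanishes on its whole connected domain. Thus, for $s\neq0$,
$$
k=-m\,\frac{s^\top(\Lambda+\alpha I)s}{\|s\|^2}\,s .
$$

It follows that $k=\kappa(x-x_d(t))$ for a function $\kappa$ with $\kappa(\theta y)=\theta\kappa(y)$ for all $\theta>0$. Given any $y_1,y_2$, choose $\theta>0$ with $\|\theta y_1\|,\|\theta y_2\|<r_{\rm sc}$. Assumption 2 gives
$$
\|\kappa(y_1)-\kappa(y_2)\|=\theta^{-1}\|\kappa(\theta y_1)-\kappa(\theta y_2)\|\le L_k\|y_1-y_2\|.
$$
So (8) holds on every path, and $\mathcal A=\mathcal N$ proves (a).

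**Step 4: In case (b), a small accumulated error keeps the path in the tubes.** Define
$$
J=\frac{L_k}{\sqrt{m_f}}\int_{t_s}^{t_f}\eta\,dt,\qquad
\mathcal A=\mathcal N\cap\{\eta<c_e\text{ on }[t_s,t_f]\}\cap\{U_s+J<\bar v\}.
$$
By (5), $\mathbb E_{Z_s}[J\mathbf 1_{\mathcal E}]\le H$. Markov's inequality given $Z_s$ shows that the last condition removes probability at most $\sup_{\mathcal D}H/(\bar v-U_s)$ from $\mathcal N$. The middle condition removes at most $\varepsilon_{\rm err}$. Together with (11), this gives $\mathbb P[\mathcal A]\ge1-\varepsilon$.

Fix a path in $\mathcal A$. Its orbit $o$ starts, and hence stays, in $\mathcal C_{\rm iso}(r_{\rm iso}-c_e)$. Therefore $o,\hat o\in\mathcal C_{\rm iso}(r_{\rm iso})$ throughout. As long as $U<\bar v$, we also have $x,\hat x\in\mathcal C_{\rm sc}(r_{\rm sc})$, so (8) holds. Then (9) and $\dot m\le0$ give
$$
\dot U\le(\delta_p-\alpha\sqrt m)\|s\|+\frac{L_k}{\sqrt m}\,\eta\le\frac{L_k}{\sqrt{m_f}}\,\eta .
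$$
At a first time with $U=\bar v$, integration would yield $\bar v\le U_s+J<\bar v$. No such time exists, so (8) holds throughout and Step 2 applies. ∎

### B. Recovering the Original Statement

Theorem 1 of [1] writes the integral in (6) in the form
$$
e^{-\lambda t_f}\int_{t_s}^{t_f}e^{(\lambda-\alpha)t}\int_{t_s}^{t}e^{\alpha\tau}\varsigma^\tau(Z_s,t_s)\,d\tau\,dt,
$$
which is the same quantity by an exchange of integrals. It also has $\sqrt{m(t_s)/m_f}\,\|s_s\|$ in place of $\|s_s\|$. Its error bound is therefore at least $B$. Its failure probability is
$$
\varepsilon_{\rm ctrl}=\varepsilon_{\rm est}+1/k_e+\varepsilon_{\rm err}+\varepsilon_{\rm exit},\qquad\varepsilon_{\rm exit}\ge0,
$$
which is at least the $\varepsilon$ of part (a). Thus part (a) implies the original theorem. The accompanying tail bound follows from (7) and Markov's inequality:
$$
\mathbb P\big[\|p(t_f)-\rho\|\le d\big]\ge1-\varepsilon-B/d\qquad(d>0).
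$$

**Remark 1.** In [1], both the navigation bound and the conclusion are expectation bounds said to hold when an event occurs. We have expressed this with indicators. Part (a) also holds under two other readings.

1. Suppose the navigation bound means $\mathbb E_{Z_1}[\eta(t)\mid\mathcal E]\le\varsigma^t(Z_1,t_1)$. Since $\eta(t_s)$ is determined by $Z_s$, the right side of (12) with $\mathcal A=\mathcal N$ improves to $B\,\mathbb P[\mathcal N\mid Z_s]$. Hence $\mathbb E[\|p(t_f)-\rho\|\mid\mathcal N]\le B$.
2. Suppose Assumption 1 is posed before conditioning on $\hat z_s$. Then (11) holds for that prior law. The expectation bound still holds given $\hat z_s$, by (12), because $Z_s$ includes $\hat z_s$.

### C. Scope and Extensions

Step 3 shows that Assumption 2 for $k_{\rm mn}$ forces $b=0$ near the desired state. By (13), $G$ must then be affine in $p$ there. The assumption can hold, for instance with $m=1$, $C=0$, and $G=-\Lambda^2p$. It fails for exact inverse-square gravity. In particular, Lipschitz dynamics do not guarantee a Lipschitz $k_{\rm mn}$, contrary to a comment in [1]. The obstruction is the division by $\|s\|^2$ in (3).

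Part (b) does not use Step 3 and is not subject to this restriction. For example, the feedback
$$
k=-m(w+\alpha s)
$$
satisfies (4) with equality. For any smooth $C$ and $G$, it is Lipschitz on bounded tubes whose closures lie in the domain of the model. Under the remaining hypotheses of Theorem 1, part (b) therefore covers the full nonlinear orbital model with this feedback.

## V. Conclusion

Under its navigation and Lipschitz assumptions, the Neural-Rendezvous bound follows from two scalar differential inequalities, an expectation, and a scaling argument. For analytic dynamics with the min-norm law, no exit probability is needed. For general dynamics and any feedback satisfying the same decrease and Lipschitz conditions, Markov's inequality supplies one.

## Appendix: The Original Exit Term Fails for General Smooth Dynamics

This example is not used in the proof of Theorem 1. It explains why part (b) cannot retain the exit term of [1]. Put
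$$
h(t)=L_k\varsigma^t(Z_s,t_s)/\sqrt{m_f},\qquad \bar\alpha=\min\{\alpha-\delta_p/\sqrt{m_f},\ \lambda\}.
$$
When $\bar\alpha\bar v\ge\sup h$, that term is
$$
\varepsilon_{\rm exit}=1-(1-U_s/\bar v)\,e^{-H/\bar v}. \tag{14}
$$
The supermartingale argument for (14) needs the same mean bound $\varsigma^t(Z_s,t_s)$ conditionally on the past at every intermediate time. Assumption 1 supplies it only conditionally on $Z_s$.

*Dynamics.* Let $N\ge75$ be an integer. Take $m=1$, $C=0$, $\alpha=2$, $\Lambda=\lambda I$ with $\lambda=0.01$, $z_d=0$, $u_d=0$, and constant orbital elements. Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,10]$ and to $1$ on $[11,\infty)$. With $\mathbf e_1$ the first coordinate vector, set
$$
G(p,o)=-\lambda^2p-No_1\phi(p_1)\mathbf e_1 .
$$
Whenever $p_1\le10$ or $o=0$, we have $w=\lambda s$ and $k_{\rm mn}=-2.01\,s$. Assumption 2 thus holds with $r_{\rm sc}=r_{\rm iso}=10$, $c_e=2$, and $L_k=3$.

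*Navigation.* Let $D=103$, $t_s=1$, and $T=ND$. Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,D)$ and equal to $1$ on $[1,102]$. Let $j$ be uniform on $\{0,\dots,N-1\}$; it can be generated from the value of a Wiener process at $t_s$.

Take $x=0$ up to time $t_s$, $o=\mathbf e_1/N$, and $\hat o=0$. The position estimate is exact, and the velocity estimate is $\dot p-\chi(t-t_s-jD)\mathbf e_1$. Then $\eta<2$ always, $\mathbb E[\eta(t)]\le2/N$, and $Z_0,Z_s$ are deterministic. Assumption 1 holds with $\varsigma=2/N$, $k_e=N$, and $\varepsilon_{\rm est}=\varepsilon_{\rm err}=0$. For any other conditioning time, one may use $\varsigma=2$.

*Every path misses.* The motion stays on the first axis and obeys
$$
\dot p=-0.01\,p+s,\qquad \dot s=-2s+2.01\,\chi(t-t_s-jD)+\phi(p).
$$
Both variables are smooth and nonnegative. One time unit into the plateau of the pulse, $s\ge1/2$, and this persists for the rest of the plateau. At its end, $p\ge50(1-e^{-1})>30$.

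Afterwards, as long as $p\ge11$, the inequality $\dot s\ge-2s+1$ preserves $s\ge1/2$. This in turn preserves $p\ge30$. Hence $\|p(t_f)-\rho\|\ge30$ on every path.

*The claimed bound fails.* With $\delta_p=1.01$ we have $U\ge\|x\|$, so $\bar v=8$ is admissible. Also $U_s\le4$ on $\mathcal D$, $H=6D$, and $h=6/N\le0.08=\bar\alpha\bar v$. Formula (14) gives
$$
1-\varepsilon_{\rm ctrl}\ge\tfrac12e^{-3D/4}-1/N .
$$
Every event with probability at least $1-\varepsilon_{\rm ctrl}$ therefore satisfies
$$
\mathbb E\big[\|p(t_f)-\rho\|\mathbf 1_{\mathcal A}\big]\ge15e^{-3D/4}-30/N,
$$
which stays bounded away from zero as $N\to\infty$. On the other hand, $\int_0^\infty K=1/(\alpha\lambda)$, so
$$
B\le2e^{-\lambda ND}+4K(ND)+\frac{6}{N\alpha\lambda}\longrightarrow0 .
$$
Since $m=1$, $B$ is exactly the error bound of [1]. Thus (7) with $\varepsilon=\varepsilon_{\rm ctrl}$ fails for large $N$.

## References

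[1] H. Tsukamoto, S.-J. Chung, Y. K. Nakka, B. Donitz, D. Mages, and M. Ingham, "Neural-Rendezvous: Provably Robust Guidance and Control to Encounter Interstellar Objects," arXiv:2208.04883.

[2] H. J. Kushner, *Stochastic Stability and Control*, Academic Press, 1967, Chap. III.

[3] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*, Prentice Hall, 1991.

[4] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012, Chap. 1.

[5] Z. Wu, H. R. Karimi, and P. Shi, "Practical Trajectory Tracking of Random Lagrange Systems," *Automatica*, Vol. 105, 2019, pp. 314–322.

[6] M. Alyaseen, N. Atanasov, and J. Cortés, "Continuity and Boundedness of Minimum-Norm CBF-Safe Controllers," arXiv:2306.07398.

[7] G. Xu and D. Wang, "Nonlinear Dynamic Equations of Satellite Relative Motion Around an Oblate Earth," *Journal of Guidance, Control, and Dynamics*, Vol. 31, 2008, doi:10.2514/1.37261.

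[8] D. Morgan et al., "Swarm-Keeping Strategies for Spacecraft Under $J_2$ and Atmospheric Drag Perturbations," *Journal of Guidance, Control, and Dynamics*, Vol. 35, 2012, doi:10.2514/1.55705.
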